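# α-Submodular Functions Can Be Arbitrarily Far from Every Submodular Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Many objectives in learning and economics are $\alpha$-submodular: the marginal gain of an element can grow with the set, but by at most a factor $1/\alpha$. We ask whether such a function must lie, at every set, within a bounded factor of some submodular function. This is the multiplicative form of Ulam's stability question for submodularity. We show that the answer is no for every $\alpha<1$.

First, for functions of curvature at most $\kappa$, the worst-case factor is exactly $1/(\alpha(1-\kappa))$. The sum of the singleton values already achieves this factor, so in the worst case submodular surrogates are no better than modular ones. Second, without a curvature bound, the factor on $n$ elements can be as large as $\frac14\,2^{\Omega(((1-\alpha)^2\log n)^{1/3})}$, which exceeds every power of $\log n$ for fixed $\alpha$. Our examples are training losses of a stable learner. We prove them $\alpha$-submodular by an argument resembling one from training data subset selection.

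## 1 Introduction

Exact submodularity is often too much to ask of an objective, and two relaxations are in wide use. The first relaxes the *inequality*, asking that diminishing returns hold up to a factor $\alpha$ [13, 4, 16]. The second relaxes the *values*, asking that the objective be within a given factor of a submodular function [9, 15]. The second does not imply the first, because a small change in values can be a large relative change in marginal gains.

The converse looks much more plausible. An $\alpha$-submodular function is one in which each element's marginal gain is within a factor $1/\alpha$ of a decreasing function [15], and values are sums of marginal gains. If these decreasing functions could be assembled into one submodular function, then every structural result on submodular functions that tolerates constant factors would extend to the larger class. To our knowledge, neither such a theorem nor a lower bound that grows with the ground set has been known.

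### 1.1 Present work

Call the best factor within which a submodular function approximates $f$ the *distortion* of $f$. Our contributions are as follows.

**Exact distortion under bounded curvature.** For every $\alpha<1$ and $\kappa<1$, the supremum of the distortion over $\alpha$-submodular functions of curvature at most $\kappa$ is $1/(\alpha(1-\kappa))$ (Theorem 8). For $\kappa>0$, this does not tend to $1$ as $\alpha\to1$.

**Unbounded distortion in general.** For every $\alpha<1$, we construct $\alpha$-submodular functions whose distortion grows faster than any power of $\log n$ (Theorem 9). These functions are also exactly fractionally subadditive.

**Training losses as counterexamples.** Our examples resemble the objective of Sivasubramanian, Iyer, Ramakrishnan and De [16]. They treat the regularized training loss of a regression model as a function of the training set. They bound the marginal gain of an example on both sides by that example's own loss under a trained model. With regularization weight $\lambda$, all trained models are close to each other, which gives $\alpha\ge1-O(1/\lambda)$.

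Our learner is stable under the addition of one example, and more data never increases the loss of any example. The same kind of two-sided bound then gives $\alpha$-submodularity, although the model may move a long way as the training set grows. We use that freedom to violate an inequality that every submodular function obeys.

### 1.2 Related work

Lehmann, Lehmann and Nisan [13] introduced $\alpha$-submodular functions, with the reciprocal parameter. Roughgarden, Talgam-Cohen and Vondrák [15] contrast this marginal notion of closeness with pointwise closeness in welfare maximization. Horel and Singer [9] and Gupta, Pequito and Bogdan [7] analyze optimization when a nearby submodular function is assumed to exist. Our results show that $\alpha$-submodularity does not supply such a function.

Additive stability has received more attention. Kalton and Roberts [12] proved that approximately modular functions are close to modular ones, with a constant independent of $n$; see [5, 8] for improved constants. Feige, Feldman and Talgam-Cohen [5] raise the general question of relating the two kinds of closeness, cite [13] as an instance, and study the modular case.

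The closest work is that of Chierichetti, Dasgupta and Kumar [2]. For functions that violate each submodular inequality by at most $1$, they bound the worst-case additive distance to submodularity by $\Omega(\sqrt n)$ and $O(n^2)$. Like them, we obtain lower bounds by averaging submodular inequalities. However, an additive gap says little about ratios when the values are large, and our construction is different.

The two upper bounds in Proposition 1 are not new in substance. One is the usual modular approximation under bounded curvature [10, 15, 16]. The other is the ellipsoid argument of Goemans et al. [6], which extends to fractionally subadditive functions [1].

## 2 Problem formulation

We first define the distortion and record the available upper bounds. We then describe the certificates that we use for lower bounds.

### 2.1 Notation

Let $D$ be a ground set of $n$ elements, and write $f(a\mid S)=f(S\cup\{a\})-f(S)$. A set function is *normalized* if $f(\emptyset)=0$ and *monotone* if all its marginal gains are nonnegative. It is *fractionally subadditive* if it is a maximum of nonnegative additive functions. We write $\mathbf 1_S$ for the indicator vector of $S$, and $\log$ for the logarithm to base $2$.

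### 2.2 Problem setting

**Definition.** Let $f:2^D\to\mathbb R$ be normalized and monotone.

1. For $\alpha\in(0,1]$, $f$ is *$\alpha$-submodular* if $f(a\mid S)\ge\alpha f(a\mid T)$ whenever $S\subseteq T$ and $a\notin T$.
2. $f$ has *curvature at most $\kappa$* if $f(a\mid S)\ge(1-\kappa)f(\{a\})$ whenever $a\notin S$.
3. The *distortion* $\rho(f)$ is the infimum of all $\rho\ge1$ for which some submodular $g$ satisfies $g(S)\le f(S)\le\rho\,g(S)$ for all $S$.

Throughout, the term "$\alpha$-submodular" includes normalization and monotonicity. The comparison function $g$ need not be monotone or efficiently computable. Our question is whether $\rho(f)$ is bounded in terms of $\alpha$ alone. Standard arguments give bounds that involve either $\kappa$ or $n$ (proof in Appendix A.1).

**Proposition 1.** *If $f$ is $\alpha$-submodular, then $\rho(f)\le\sqrt n/\alpha$. If $f$ also has curvature at most $\kappa<1$, then $\rho(f)\le1/(\alpha(1-\kappa))$, and a modular $g$ achieves this factor.*

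### 2.3 Certificates of distortion

For random subsets $P,N$ of a ground set, write $P\succeq N$ if
$$\mathbb E\,g(P)\ge\mathbb E\,g(N)\qquad\text{for every submodular }g .$$
Up to direction, this is the supermodular order of probability theory [14]. We need two of its elementary properties (proof in Appendix A.2).

**Lemma 2.** *Suppose that $P\succeq N$.*

*(a) Every normalized monotone $f$ satisfies $\mathbb E f(N)\le\rho(f)\,\mathbb E f(P)$.*

*(b) If $P'\succeq N'$ on a second ground set, then $P\times P'\succeq N\times N'$ and $P\sqcup P'\succeq N\sqcup N'$. In each product and each disjoint union, the two sets are drawn independently.*

### 2.4 Differences with the submodularity ratio

A weaker relaxation, due to Das and Kempe [3], asks only that
$$\sum_{a\in T}f(a\mid S)\ge\gamma\,\big(f(S\cup T)-f(S)\big)\qquad\text{for all disjoint }S,T. \tag{1}$$
For this notion the question is easy, and one-dimensional ridge regression answers it (proof in Appendix A.3).

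**Proposition 3.** *Let $n$ be even, $\gamma\in(0,1)$ and $\Lambda=\gamma/(1-\gamma)$. Give half of the elements the label $z_i=1$ and the others the label $z_i=-1$. Then*
$$f(S)=\min_{w\in\mathbb R}\Big[\Lambda w^2+\sum_{i\in S}(z_i-w)^2\Big]$$
*satisfies (1), and $\rho(f)\ge n/(2\Lambda)$.*

This example works because it is far from subadditive. No such example exists for our question: the proof of Proposition 1 shows that every $\alpha$-submodular function is within a factor $1/\alpha$ of a fractionally subadditive one. We will instead use an inequality derived from a long chain of applications of submodularity.

## 3 Characterization of the training loss

This section introduces the training examples, the learner and its loss. We then bound the marginal gains of the loss and evaluate it on two families of sets.

### 3.1 Cubes and boxes

Fix an integer $t\ge1$. The examples are the points of $U=\mathbb Z_4^t$.

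- A *cube* is a set $\prod_{i=1}^t\{x_i,x_i+1\}$ with $x\in U$. Each example lies in exactly $2^t$ cubes.
- A *box* is a set $B=\prod_{i=1}^tB_i$, where each $B_i$ is one of $\{0\}$, $\{2\}$, $\{1,3\}$ and $\mathbb Z_4$. Let $d(B)$ be the number of indices $i$ with $B_i=\mathbb Z_4$.

Let $\mathbf Q$ be a uniformly random cube, $\mathbf B$ a uniformly random box, and $K$ a $\mathrm{Binomial}(t,1/2)$ variable. The following lemma is proved in Appendix B.1.

**Lemma 4.**

*(a) $\mathbf Q\succeq\mathbf B$.*

*(b) Fix a cube $Q$ and $e\in Q$. If $C$ is a uniformly random cube containing $e$, then $\log|Q\cap C|$ has the law of $K$.*

*(c) Fix a box $B$ and $e\in B$. Every cube $C$ containing $e$ has $\log|B\cap C|=d(B)$.*

*(d) For every real $\tau$, $\ \mathbb E\big[|\mathbf B|\,\mathbb 1\{d(\mathbf B)\le\tau\}\big]=2^t\Pr[K\le\tau]$. In particular, $\mathbb E|\mathbf B|=2^t$.*

Thus, when sets are weighted by their size, cubes and boxes have the same overall distribution of overlaps. They differ in where the randomness lies. An example in a cube sees the whole binomial distribution of overlaps, including its upper tail. An example in a box sees a single value. Our loss rewards an example for seeing the upper tail.

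### 3.2 The learner and its loss

Fix a threshold $\tau\ge0$, a width $\sigma>0$, a charge $\lambda>0$, and a number $p$ with
$$0<p\le\Pr[K\ge\tau+\sigma]. \tag{2}$$
Define $\theta(0)=0$ and, for $z>0$,
$$\theta(z)=\min\Big\{1,\ \max\Big\{0,\ \frac{\log z-\tau}{\sigma}\Big\}\Big\}.$$

A weighted training set is a vector $y\in\mathbb R_{\ge0}^U$. The model has one parameter for each cube $C$. It is fitted by counting, and equals $\theta(y(C))$, where $y(C)=\sum_{e\in C}y_e$. Example $e$ incurs the hinge loss
$$\ell_e(y)=\max\Big\{0,\ 1-\frac1{p\,2^t}\sum_{C\ni e}\theta\big(y(C)\big)\Big\}.$$
The total training loss is
$$\Phi(y)=\sum_{e\in U}y_e\,\big(\lambda+\ell_e(y)\big). \tag{3}$$
The charge $\lambda$ takes the place of the per-example regularizer of [16]. Each $\ell_e$ has values in $[0,1]$ and is nonincreasing in every coordinate of $y$. The stability of the learner is measured by
$$\eta=\frac1{p\,\sigma\ln2}.$$

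### 3.3 Monotonicity

The next lemma is our counterpart of the marginal gain bounds in [16]. Adding an example costs its own charge and loss, less a benefit of at most $\eta$ shared by the examples already present (proof in Appendix B.2).

**Lemma 5.** *Let $y'=y+s\mathbf 1_{\{a\}}$, where $a\in U$ and $s\ge0$. Then*
$$s\big(\lambda+\ell_a(y')-\eta\big)\ \le\ \Phi(y')-\Phi(y)\ \le\ s\big(\lambda+\ell_a(y')\big).$$
*In particular, $\Phi$ is nondecreasing if $\lambda\ge\eta$.*

### 3.4 $\alpha$-submodularity

We state the consequence in a form that can be iterated, with the weight of each example supplied by another set function (proof in Appendix B.3).

**Proposition 6.** *Suppose that $\lambda>\eta$, and let $h$ be $\alpha$-submodular on a ground set $V$. For $X\subseteq U\times V$, put $X_e=\{v:(e,v)\in X\}$ and $y_e(X)=h(X_e)$. Then $X\mapsto\Phi(y(X))$ is $\alpha(1-\eta/\lambda)$-submodular. In particular, $S\mapsto\Phi(\mathbf 1_S)$ is $(1-\eta/\lambda)$-submodular on $U$.*

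### 3.5 Values on cubes and boxes

The examples in a cube have zero loss, while those in a box with small $d(B)$ have full loss (proof in Appendix B.4).

**Lemma 7.** *Every cube $Q$ has $\Phi(\mathbf 1_Q)=\lambda2^t$. If $r>0$ and the box $B$ satisfies $d(B)+\log r\le\tau$, then $\Phi(r\mathbf 1_B)=(\lambda+1)\,r\,|B|$.*

## 4 Lower bounds on the distortion

### 4.1 Result with bounded curvature

One application of the loss (3) shows that the modular approximation in Proposition 1 cannot be improved (proof in Appendix C.1).

**Theorem 8.** *Let $\alpha\in(0,1)$ and $\kappa\in[0,1)$. Over all finite ground sets, and all $\alpha$-submodular functions $f$ of curvature at most $\kappa$,*
$$\sup_f\rho(f)=\frac1{\alpha(1-\kappa)}.$$

*Proof sketch.* Put the threshold $\tau$ a large constant number of standard deviations above $t/2$, and take $\sigma=\sqrt t$. Then $p$ can be kept bounded away from zero, so $\eta\to0$ as $t\to\infty$. Cubes cost $\lambda$ per example, while almost all the mass of the boxes costs $\lambda+1$ per example. Since $\mathbf Q\succeq\mathbf B$, the distortion is nearly $(\lambda+1)/\lambda$. Lowering the singleton values accounts for the factor $1/\alpha$.

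### 4.2 Outline of the recursive construction

Letting $\kappa\to1$ in Theorem 8 already shows that the distortion is unbounded. For a fast rate of growth, we compose the loss with itself.

The obstacle is that boxes vary greatly in size. An unusually heavy inner set would push the next level past its threshold. We therefore average many independent copies after each level.

> **Construction 1.** *Input:* $\varepsilon\in(0,1)$ and an integer $k\ge1$.
>
> 1. Set $\sigma=\lceil96k/\varepsilon\rceil$, $\ t=64\sigma^2$, $\ \tau=t/2+\sigma$, $\ p=1/4$, $\ \lambda=1/16$ and $m=2^{t+5}$.
> 2. Let $V_0$ have one element, and let $f_0(S)=|S|$.
> 3. For $j=0,\dots,k-1$:
>    - On $U\times V_j$, define $F_j(X)=\Phi\big((f_j(X_e))_{e\in U}\big)/(\lambda2^t)$.
>    - Let $V_{j+1}$ consist of $m$ disjoint copies of $U\times V_j$.
>    - Define $f_{j+1}(X^1\sqcup\dots\sqcup X^m)=\frac1m\sum_{i=1}^mF_j(X^i)$.
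> 4. Return $f_k$.

Each level doubles the certified distortion and multiplies the submodularity parameter by at least $1-\varepsilon/k$.

### 4.3 Result without a curvature bound

The analysis of Construction 1 gives our second main result (proof in Appendix C.2).

**Theorem 9.** *For every $\alpha\in(0,1)$ and $n\ge1$, there is an $\alpha$-submodular and fractionally subadditive function $f$ on $n$ elements with*
$$\rho(f)\ \ge\ \frac14\cdot2^{\frac1{125}\left((1-\alpha)^2\log n\right)^{1/3}}.$$

**Discussion on the bounds.** Theorem 9 allows $\alpha$ to depend on $n$. The distortion is unbounded whenever $(1-\alpha)\sqrt{\log n}\to\infty$.

Theorem 8 bears on methods that replace an objective by a surrogate. If only $\alpha<1$ and $\kappa$ are known, no submodular surrogate has a better uniform guarantee than the sum of singleton values, however much computation is allowed.

Both theorems concern approximation of values and make no claim of computational hardness. We have not optimized the constant $125$.

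## 5 Conclusion

Diminishing returns up to a factor $\alpha<1$ does not place a function within any bounded factor of a submodular function. The two usual multiplicative relaxations of submodularity are therefore incomparable. Under bounded curvature we found the worst-case factor exactly.

We have not determined its exact growth in $n$ without a curvature bound. For fixed $\alpha$, it lies between $2^{\Omega((\log n)^{1/3})}$ and $O(\sqrt n)$, and it remains open whether it is polynomial.

---

# Appendix

## A Proofs for Section 2

### A.1 Proof of Proposition 1

Let $u(S)=\sum_{a\in S}f(\{a\})$. Under the curvature bound, every marginal gain of $a$ lies between $(1-\kappa)f(\{a\})$ and $f(\{a\})/\alpha$. Summing along an ordering of $S$ gives $(1-\kappa)u\le f\le u/\alpha$. The second claim follows with $g=(1-\kappa)u$.

For the first claim, discard the elements with $f(\{a\})=0$, since all their marginal gains vanish. Then
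$$Z=\Big\{x\in\mathbb R^D:\ \sum_{a\in T}|x_a|\le f(T)\ \text{ for all }T\subseteq D\Big\}$$
is a symmetric convex body.

Fix $S$ and an ordering of it, and let $S_{<a}$ be the set of predecessors of $a$. Put $x_a=\alpha f(a\mid S_{<a})$ for $a\in S$, and $x_a=0$ otherwise. For every $T$,
$$\sum_{a\in T}x_a\le\sum_{a\in S\cap T}f(a\mid S_{<a}\cap T)=f(S\cap T)\le f(T).$$
Hence $x\in Z$, and therefore
$$\alpha f(S)\le\max_{x\in Z}\langle x,\mathbf 1_S\rangle\le f(S).$$
The middle expression is a fractionally subadditive function of $S$.

John's theorem [11] states that a symmetric convex body in $\mathbb R^n$ has a unique inscribed ellipsoid $E$ of maximum volume, and that the body is contained in $\sqrt n\,E$. Since $Z$ is invariant under sign changes of the coordinates, its ellipsoid is axis-aligned. Let $r_a$ be the semi-axes. Then
$$g(S)=\max_{x\in E}\langle x,\mathbf 1_S\rangle=\Big(\sum_{a\in S}r_a^2\Big)^{1/2}$$
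is submodular, and $g\le f\le\sqrt n\,g/\alpha$. ∎

### A.2 Proof of Lemma 2

(a) If $g$ is submodular and $g\le f\le\rho g$, then
$$\mathbb Ef(N)\le\rho\,\mathbb Eg(N)\le\rho\,\mathbb Eg(P)\le\rho\,\mathbb Ef(P).$$

(b) For fixed $Y$, the map $X\mapsto X\times Y$ preserves unions and intersections. So if $g$ is submodular on the product, then $X\mapsto g(X\times Y)$ is submodular. The same holds in the second factor. Conditioning on one factor at a time gives
$$\mathbb Eg(P\times P')\ge\mathbb Eg(N\times P')\ge\mathbb Eg(N\times N').$$
The same argument applies to $X\mapsto X\sqcup Y$. ∎

### A.3 Proof of Proposition 3

The function is normalized and monotone. Let $w_S$ be the minimizer for $S$, so that the objective for $S$ equals $f(S)+(\Lambda+|S|)(w-w_S)^2$. Adding $(z_a-w)^2$ and minimizing gives
$$f(a\mid S)=\frac{\Lambda+|S|}{\Lambda+|S|+1}(z_a-w_S)^2\ge\gamma\,(z_a-w_S)^2.$$
Evaluating the objective for $S\cup T$ at $w_S$ gives $f(S\cup T)-f(S)\le\sum_{a\in T}(z_a-w_S)^2$. This proves (1).

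Let $D_+$ and $D_-$ be the two label classes. Taking $w=\pm1$ shows that $f(D_\pm)\le\Lambda$, while $f(D)=n$. If $g$ is submodular and $g\le f\le\rho g$, then $g(\emptyset)=0$, and so
$$n\le\rho\,g(D)\le\rho\,\big(g(D_+)+g(D_-)\big)\le2\rho\Lambda. \qquad ∎$$

## B Proofs for Section 3

### B.1 Proof of Lemma 4

(a) Every submodular $g$ on $\mathbb Z_4$ satisfies
$$\begin{aligned}
g(\{3,0\})+g(\{0,1\})&\ge g(\{0\})+g(\{3,0,1\}),\\
g(\{1,2\})+g(\{2,3\})&\ge g(\{2\})+g(\{1,2,3\}),\\
g(\{3,0,1\})+g(\{1,2,3\})&\ge g(\{1,3\})+g(\mathbb Z_4).
\end{aligned}$$
Adding these and dividing by $4$ proves the case $t=1$. Both $\mathbf Q$ and $\mathbf B$ have independent factors, so Lemma 2(b) gives the general case.

(b) The factors of $C$ are independent, and $C_i$ is equally likely to be $\{e_i-1,e_i\}$ or $\{e_i,e_i+1\}$. One of these two pairs equals $Q_i$, and the other meets $Q_i$ only in $e_i$. So the variables $\log|Q_i\cap C_i|$ are independent fair bits, and their sum is $\log|Q\cap C|$.

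(c) If $B_i=\mathbb Z_4$, then $|B_i\cap C_i|=2$. Otherwise $B_i$ contains no two consecutive residues, so $B_i\cap C_i=\{e_i\}$.

(d) For an indeterminate $z$, independence gives
$$\mathbb E\big[|\mathbf B|\,z^{d(\mathbf B)}\big]=\Big(\frac{1+1+2+4z}4\Big)^t=(1+z)^t=2^t\,\mathbb E\,z^K.$$
Now compare coefficients. ∎

### B.2 Proof of Lemma 5

By (3),
$$\Phi(y')-\Phi(y)=s\big(\lambda+\ell_a(y')\big)-\Delta,\qquad \Delta=\sum_{e\in U}y_e\big(\ell_e(y)-\ell_e(y')\big).$$
It suffices to show that $0\le\Delta\le\eta s$. The lower bound holds because each $\ell_e$ is nonincreasing.

For the upper bound, the map $x\mapsto\max\{0,1-x\}$ is $1$-Lipschitz. Also, $y'(C)=y(C)$ unless $a\in C$. Exchanging the order of summation, we get
$$\begin{aligned}
\Delta&\le\frac1{p2^t}\sum_{e\in U}y_e\sum_{C\ni e}\big[\theta(y'(C))-\theta(y(C))\big]\\
&=\frac1{p2^t}\sum_{C\ni a}y(C)\,\big[\theta(y(C)+s)-\theta(y(C))\big].
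\end{aligned}$$
Terms with $y(C)=0$ vanish. For $z>0$,
$$z\,\big[\theta(z+s)-\theta(z)\big]\le\frac z\sigma\log\Big(1+\frac sz\Big)\le\frac s{\sigma\ln2}.$$
Exactly $2^t$ cubes contain $a$, so $\Delta\le s/(p\sigma\ln2)=\eta s$. ∎

### B.3 Proof of Proposition 6

Write $F(X)=\Phi(y(X))$. It is normalized, and it is monotone because $h$ and $\Phi$ are nondecreasing.

Let $X\subseteq Y$ and $a=(e,v)\notin Y$. Adding $a$ changes only the weight of $e$. It raises that weight by $s=h(v\mid X_e)$ at $X$, and by $s'=h(v\mid Y_e)$ at $Y$. By assumption, $s\ge\alpha s'$.

Put $L=\ell_e(y(X\cup\{a\}))$ and $L'=\ell_e(y(Y\cup\{a\}))$. Since $h$ is monotone, $y(X\cup\{a\})\le y(Y\cup\{a\})$ coordinatewise, so $L\ge L'\ge0$. Using both sides of Lemma 5,
$$\begin{aligned}
F(a\mid X)&\ge s\,(\lambda+L-\eta)\ \ge\ s\Big(1-\frac\eta\lambda\Big)(\lambda+L)\\
&\ge\alpha\Big(1-\frac\eta\lambda\Big)s'(\lambda+L')\ \ge\ \alpha\Big(1-\frac\eta\lambda\Big)F(a\mid Y).
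\end{aligned}$$
For the last claim, take $|V|=1$ and $h(S)=|S|$. ∎

### B.4 Proof of Lemma 7

Let $e\in Q$. By Lemma 4(b) and (2),
$$2^{-t}\sum_{C\ni e}\theta(|Q\cap C|)=\mathbb E\,\theta(2^K)\ge\Pr[K\ge\tau+\sigma]\ge p.$$
Hence $\ell_e(\mathbf 1_Q)=0$ for all $e\in Q$, and $\Phi(\mathbf 1_Q)=\lambda2^t$.

Now let $e\in B$. By Lemma 4(c), every cube containing $e$ has weight $r2^{d(B)}\le2^\tau$ under $r\mathbf 1_B$, and $\theta$ vanishes at that weight. Hence $\ell_e(r\mathbf 1_B)=1$ for all $e\in B$, which gives the second claim. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 8

The upper bound is Proposition 1. For the lower bound, let $\beta=\alpha(1-\kappa)\in(0,1)$, and fix $c\ge1$. For large $t$, set
$$\sigma=\sqrt t,\qquad\tau=\frac t2+c\sqrt t,\qquad p=\Pr[K\ge\tau+\sigma].$$
By the central limit theorem, $p$ converges to a positive limit as $t\to\infty$. Hence $\eta\to0$. Choose
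$$\lambda=\frac{\beta+\eta}{1-\beta},\qquad\text{so that}\qquad\lambda-\eta=\beta(\lambda+1)>0.$$
Let $\delta=(1-\alpha)(\lambda+1)$. Define $f$ on $U$ by $f(\emptyset)=0$ and
$$f(S)=\Phi(\mathbf 1_S)-\delta\qquad\text{for }S\ne\emptyset.$$

*Monotonicity and curvature.* Since $\theta(1)=0$, we have $\Phi(\mathbf 1_{\{a\}})=\lambda+1$. Thus $f(\{a\})=\alpha(\lambda+1)$. At a nonempty set $S$, the marginal gains of $f$ equal those of $\Phi$, so Lemma 5 gives
$$(1-\kappa)f(\{a\})=\lambda-\eta\ \le\ f(a\mid S)\ \le\ \lambda+1=f(\{a\})/\alpha. \tag{4}$$
Hence $f$ is monotone and has curvature at most $\kappa$.

*$\alpha$-submodularity.* Let $S\subseteq T$ and $a\notin T$. If $S=\emptyset$, the required inequality is trivial for $T=\emptyset$ and follows from (4) otherwise. If $S\ne\emptyset$, Proposition 6 gives $f(a\mid S)\ge(1-\eta/\lambda)f(a\mid T)$. For large $t$ we have $1-\eta/\lambda\ge\alpha$, because $\eta\to0$, $\lambda\ge\beta/(1-\beta)$ and $\alpha<1$.

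*Distortion.* By Lemma 7, $f(\mathbf Q)\le\lambda2^t$. By Lemma 7 and the nonnegativity of the losses, every box satisfies
$$\Phi(\mathbf 1_B)\ge\lambda|B|+|B|\,\mathbb 1\{d(B)\le\tau\}.$$
The variance of $K$ is $t/4$, so Chebyshev's inequality gives $\Pr[K\le\tau]\ge1-1/(4c^2)$. By Lemma 4(d),
$$\mathbb Ef(\mathbf B)\ge2^t\Big(\lambda+1-\frac1{4c^2}\Big)-\delta.$$
Lemmas 2(a) and 4(a) now give
$$\rho(f)\ge1+\frac{1-1/(4c^2)}\lambda-\frac\delta{\lambda2^t}.$$
As $t\to\infty$, we have $\lambda\to\beta/(1-\beta)$, and $\delta$ stays bounded. Letting $t\to\infty$ and then $c\to\infty$ shows that the supremum is at least $1+(1-\beta)/\beta=1/\beta$. ∎

### C.2 Proof of Theorem 9

Put $\varepsilon=1-\alpha$ and $k=\lfloor(\varepsilon^2\log n)^{1/3}/125\rfloor$. If $k=0$, the claimed bound is below $1$, and $f(S)=|S|$ suffices. Otherwise, run Construction 1.

**The parameters are admissible.** Since $t$ is even, every value of $K$ has probability at most $\binom t{t/2}2^{-t}\le1/\sqrt t=1/(8\sigma)$. Therefore
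$$\Pr[K\ge\tau+\sigma]=\Pr\Big[K\ge\frac t2+2\sigma\Big]\ge\frac12-\frac{2\sigma}{8\sigma}=\frac14,$$
which is (2). Moreover,
$$\frac\eta\lambda=\frac{64}{\sigma\ln2}<\frac{96}\sigma\le\frac\varepsilon k<1.$$

**$\alpha$-submodularity.** Positive scaling, and summing over disjoint ground sets, preserve the submodularity parameter. By Proposition 6 and induction, $f_j$ is $(1-\varepsilon/k)^j$-submodular. Since $(1-\varepsilon/k)^k\ge1-\varepsilon$, the function $f_k$ is $\alpha$-submodular.

**Distortion.** We construct random subsets $P_j,N_j$ of $V_j$, for $0\le j\le k$, such that
$$P_j\succeq N_j,\qquad f_j(P_j)=1\ \text{ always},\qquad\Pr\big[f_j(N_j)\ge2^j\big]\ge\frac12. \tag{5}$$

Take $P_0=N_0=V_0$. Suppose that (5) holds for some $j<k$, and draw $\mathbf Q$ and $\mathbf B$ independently of $P_j$ and $N_j$. Let $P_{j+1}$ be the disjoint union of $m$ independent copies of $\mathbf Q\times P_j$. Let $N_{j+1}$ be the disjoint union of $m$ independent copies of $\mathbf B\times N_j$. Then $P_{j+1}\succeq N_{j+1}$ by Lemmas 4(a) and 2(b).

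The set $\mathbf Q\times P_j$ has weight vector $\mathbf 1_{\mathbf Q}$. By Lemma 7, $F_j(\mathbf Q\times P_j)=1$, and hence $f_{j+1}(P_{j+1})=1$.

The set $\mathbf B\times N_j$ has weight vector $f_j(N_j)\mathbf 1_{\mathbf B}$. Let $\mathcal E$ be the event that $f_j(N_j)\ge2^j$ and $d(\mathbf B)\le t/2$. On $\mathcal E$ we have $d(\mathbf B)+j\le\tau$, because $j\le k\le\sigma$. So on $\mathcal E$, monotonicity of $\Phi$ and Lemma 7 give
$$F_j(\mathbf B\times N_j)\ge\frac{\Phi(2^j\mathbf 1_{\mathbf B})}{\lambda2^t}=\frac{(\lambda+1)2^j|\mathbf B|}{\lambda2^t}\ge2^{j+4-t}|\mathbf B|.$$
Thus $F_j(\mathbf B\times N_j)\ge W$ always, where $W=2^{j+4-t}|\mathbf B|\,\mathbb 1_{\mathcal E}$.

By independence, (5) and Lemma 4(d),
$$\mu:=\mathbb EW\ge2^{j+4}\cdot\frac12\cdot\Pr[K\le t/2]\ge2^{j+2}.$$
Since $|\mathbf B|\le4^t$, we also have $0\le W\le2^{j+4+t}\le2^{t+2}\mu$. Hence $\mathbb E[W^2]\le2^{t+2}\mu^2$.

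The average $\overline W$ of the $m=2^{t+5}$ independent copies of $W$ therefore has variance at most $\mu^2/8$. By Chebyshev's inequality, $\overline W\ge\mu/2\ge2^{j+1}$ with probability at least $1/2$. Since $f_{j+1}(N_{j+1})\ge\overline W$, this proves (5) for $j+1$.

Applying Lemma 2(a) to (5) with $j=k$, we obtain
$$\rho(f_k)\ge\mathbb Ef_k(N_k)\ge2^{k-1}\ge\frac14\cdot2^{\frac1{125}(\varepsilon^2\log n)^{1/3}}.$$

**Size of the ground set.** Each level multiplies the size by $m4^t=2^{3t+5}$. Since $96\le\sigma\le97k/\varepsilon$,
$$\log|V_k|=(192\sigma^2+5)k\le\frac{193\cdot97^2\,k^3}{\varepsilon^2}\le\frac{(125k)^3}{\varepsilon^2}\le\log n.$$
Extend $V_k$ to $n$ elements, and set $f(S)=f_k(S\cap V_k)$. This function is $\alpha$-submodular. Any submodular approximation of $f$ restricts to one of $f_k$, so $\rho(f)\ge\rho(f_k)$.

**Fractional subadditivity.** We claim that $f_j(X)=\sum_{v\in X}\xi_v(X)$, for shares $\xi_v(X)\ge0$ that are nonincreasing in $X$. For $f_0$, take the share $1$. Given shares for $f_j$, the shares
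$$\xi_{(e,v)}(X)=\xi_v(X_e)\cdot\frac{\lambda+\ell_e(y(X))}{\lambda2^t}$$
sum to $F_j(X)$, and each is a product of nonnegative nonincreasing functions. Dividing by $m$ in each copy gives shares for $f_{j+1}$. This proves the claim.

Consequently, for every $S$ and every $T\subseteq V_k$,
$$\sum_{v\in S\cap T}\xi_v(T)\le\sum_{v\in S\cap T}\xi_v(S\cap T)=f(S\cap T)\le f(S),$$
with equality when $T=S\cap V_k$. Hence $f$ is a maximum of nonnegative additive functions. ∎
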